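\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[square,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Exact Convergence Rates For Q-Learning\\ With And Without Experience Replay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a covering-time assumption, the known guarantee for tabular Q-learning with experience replay is no better than the one without replay, and it deteriorates as replay is added. We determine the true worst-case rate. For count-based learning rates of order $h/n$, and behavior whose visit rates may vary over time within a factor $R$, we give an exact formula for the convergence exponent, for every discount factor, $h$, $R$ and replay ratio. When $R>1$, the exponent increases strictly with the replay ratio until it reaches $1/2$. For large covering times and long horizons, any positive amount of replay multiplies it by $h+1$. We also show that the slow behavior needs no adversary. On a simple class of MDPs with horizon $H$ and covering time polynomial in $H$, epsilon-greedy Q-learning needs $H^{\Omega(H)}$ steps to find a good policy. With the same learning rates and one replayed transition per step, polynomially many steps suffice. This follows from a finite-time bound for replay that depends only on visit counts and requires no covering time, mixing or stationarity.
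\end{abstract}

\section{Introduction}
Q-learning \citep{watkins} is usually combined with experience replay \citep{lin,mnih}, in which transitions are stored and later drawn again for further updates. The amount of replay and the age of the stored data strongly affect performance \citep{fedus}. The data in a buffer typically come from many policies, because the learner changes its behavior as it learns. A theory of replay should therefore allow the frequency of each state-action pair to change over time.

Szlak and Shamir \citep{szlak} began such a theory. They studied tabular Q-learning with uniform replay and learning rate $1/n(s,a)$, assuming only a covering time: every pair is visited in every window of $L$ steps. With $H=1/(1-\gamma)$, their bound on the time to reach accuracy $\epsilon$ has the form $L^{O(H\log(H/\epsilon))}$ for a fixed replay ratio. This is also the form of the bound of Even-Dar and Mansour \citep{evendar} without replay, and the base grows with the replay ratio. Since only upper bounds are being compared, this leaves open whether replay improves the rate or harms it. The lower bound in \citep{evendar} is exponential in $H$, but it does not involve $L$.

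Much more is known for stationary behavior. Szepesv\'ari \citep{szepesvari} bounded the convergence exponent of the rate $1/n$. Multiplying this rate by a gain of order $H$ removes the exponential dependence on the horizon \citep{devraj,wainwright}, and the count-based rate $(H+1)/(H+n)$ is standard in optimistic Q-learning \citep{jin}. Polynomial bounds for a single trajectory appear in \citep{beck,qu,li2022,li2024,peng}, with the sharp horizon dependence $H^4$ in \citep{li2024,peng}. These bounds use a tuned constant learning rate, or a schedule in global time that depends on the occupancy. For replay, Agarwal et al.\ \citep{agarwal} analyze reverse replay with a target table, and Lim and Lee \citep{lim} analyze TD learning. Both use data from a fixed Markov chain.

In this work we return to the algorithm and the setting of \citep{szlak}. We compute the worst-case convergence exponent exactly, with and without replay (Theorem~\ref{thm:exact}). The formula shows that the base $L$ in the earlier bounds is unavoidable, and that replay improves the exponent. It also shows that the usual gain stops working once behavior changes over time. Without replay, the exponent for large $L$ does not depend on the gain to leading order. With replay, a gain of order $H$ times logarithms suffices, and it gives the $H^4/\epsilon^2$ rate under arbitrary adaptive behavior (Theorem~\ref{thm:finite}).

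We then turn to environments with rare experiences. There we show that an epsilon-greedy learner can create a harmful sequence of visits by itself (Theorem~\ref{thm:greedy}). To our knowledge, this gives the first superpolynomial separation between tabular Q-learning with and without uniform replay.

\section{Algorithm and setting}
\paragraph{Setting and notations}
We consider an MDP with finite state and action sets $\mathcal S,\mathcal A$ and discount factor $\gamma\in(0,1)$, and we write $H=1/(1-\gamma)$. Visiting a pair $x=(s,a)$ produces a reward $r\in[-1,1]$ and a next state $s'$, drawn from a fixed law that depends only on $x$. The optimal values are $Q^*$ and $V^*$. For a table $Q$ we put $V(s)=\max_aQ(s,a)$. The \emph{behavior} is any rule that chooses actions from the past, including the current table. Throughout, $C$ denotes a sufficiently large absolute constant.

\paragraph{Algorithm}
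We start from $Q_0=0$. The $i$-th update of a pair $x$, using a transition $(x,r,s')$, is
\[
Q(x)\leftarrow(1-\alpha_i)Q(x)+\alpha_i\big(r+\gamma V(s')\big),\qquad \alpha_i\in(0,1].
\]
Each online transition is used for one update and then stored. After every $K$ online steps, $M$ further updates are made, each on a transition drawn uniformly from everything stored so far. The case $M=0$ is ordinary Q-learning. We write
\[
\rho=M/K,\qquad \beta=M/(M+K)
\]
for the replay ratio and the fraction of updates that are replayed.

The index $t$ counts online steps, and a replay batch belongs to the step that it follows. After step $t$ the table is $Q_t$, and pair $x$ has had $n_x(t)$ visits and $N_x(t)$ updates. Real arguments are rounded down. All tables satisfy $\|Q\|_\infty\le H$. Unless stated otherwise, we use
\begin{equation}\label{eq:rate}
\alpha_i=\frac{h}{i+h-1}
\end{equation}
with a \emph{gain} $h\ge1$. The choice $h=1$ is the algorithm of \citep{szlak}.

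\section{Convergence rate of Q-learning with and without replay}
\label{sec:rate}
\paragraph{Convergence rate results}
We measure nonstationarity by the range in which visit rates may move.

\begin{assumption}[Imbalance $R\ge1$]\label{ass}
There is $\mu>0$ such that almost surely, for every pair $x$ and uniformly over $0\le t'\le t$,
\[
\mu(t-t')-o(t)\;\le\; n_x(t)-n_x(t')\;\le\; R\mu(t-t')+o(t).
\]
\end{assumption}

\begin{remark}
We say that the covering time is at most $L$ if every $L$ consecutive online steps visit every pair. This implies Assumption~\ref{ass} with $\mu=1/L$ and $R=L$.
\end{remark}

The \emph{worst-case exponent} of a class of MDPs and behaviors is the supremum of all $\kappa\ge0$ such that, for every member of the class, $\|Q_t-Q^*\|_\infty=O(t^{-\kappa})$ almost surely. Counting replay updates as iterations multiplies $t$ by a constant, so it gives the same exponent.

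For $s,z\in(0,1]$ and $0\le\kappa<h$, define
\begin{align}
G_z(s)&=s+(R-1)\Big[\min(s,z)+\beta z\ln^+\frac sz\Big],\qquad G_0(s)=s,\label{eq:G}\\
\Phi(\kappa)&=\max_{0\le z\le1}\left\{1+\kappa\int_0^1s^{-\kappa-1}\left(\frac{G_z(s)}{G_z(1)}\right)^hds\right\}.\label{eq:Phi}
\end{align}
Since $G_z(s)/G_z(1)\le Rs$, the expression in braces is jointly continuous in $(z,\kappa)$. It is strictly increasing in $\kappa$, and it equals $h/(h-\kappa)$ at $z=0$. Hence the equation
\[
\gamma\,\Phi(\kappa^*)=1
\]
has a unique solution $\kappa^*=\kappa^*(\gamma,h,R,\beta)\in(0,h(1-\gamma)]$.

\begin{theorem}\label{thm:exact}
For all $\gamma\in(0,1)$, $h\ge1$, $R\ge1$, $M\ge0$ and $K\ge1$, the worst-case exponent over all finite MDPs and all behaviors satisfying Assumption~\ref{ass} is exactly $\min\{\kappa^*,1/2\}$.
\end{theorem}

For $R=1$ we get the familiar value $\kappa^*=h(1-\gamma)$, whatever the amount of replay. As soon as visit rates can change, replay matters.

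\begin{corollary}\label{cor:replay}
Let $R>1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\kappa^*$ is strictly increasing in $\beta$.
\item Without replay and for $h=1$, $\kappa^*$ solves $\kappa\big(1+(R-1)\gamma^{1/\kappa}\big)=1-\gamma$.
\item Without replay and for $h<R-1$, $\displaystyle\kappa^*\le\frac{e(1-\gamma)}{\gamma\ln((R-1)/h)}$.
\item With replay, $\displaystyle\kappa^*\ge\frac{h(1-\gamma)}{1/\beta+\ln R}$.
\end{enumerate}
\end{corollary}

Dropping the factor $\gamma^{1/\kappa}$ in (b) gives the smaller value $(1-\gamma)/R$, which is the exponent obtained in \citep{szepesvari} for stationary sampling. Parts (c) and (d) compare the gains needed for the exponent $1/2$. For $\gamma\ge1/2$, ordinary Q-learning needs $h=\Omega(R)$. With replay, $h=\frac H2(1/\beta+\ln R)$ is enough.

\begin{corollary}\label{cor:cover}
Fix $\gamma,h,M,K$. As $L\to\infty$, the worst-case exponent over all MDPs and behaviors with covering time at most $L$ is $(\theta^*+o(1))/\ln L$, where
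\[
\gamma e^{\theta^*}=1\quad\text{if }M=0,\qquad\qquad
\gamma\int_0^1h(1-v)^{h-1}e^{\theta^*v}\,dv=1\quad\text{if }M\ge1.
\]
As $\gamma\to1$, $\theta^*\sim1-\gamma$ without replay, and $\theta^*\sim(h+1)(1-\gamma)$ with replay.
\end{corollary}

For large $L$ and then $\gamma$ close to $1$, the exponents compare as follows, in units of $(1-\gamma)/\ln L$.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & Without replay & With replay\\
\midrule
Earlier guarantee, $h=1$ & $1/2$ \citep{evendar} & $1/2$ \citep{szlak}\\
Exact value, $h=1$ & $1$ & $2$\\
Exact value, gain $h$ & $1$ & $h+1$\\
\bottomrule
\end{tabular}
\end{center}
In this regime, replay takes the square root of the worst-case convergence time of the algorithm in \citep{szlak}. With gain $h$ it takes the $(h+1)$-th root.

The next result is not asymptotic, and it makes no assumption on the behavior.

\begin{theorem}\label{thm:finite}
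Let $M\ge1$, let $T\ge4$ be even, and let $\epsilon,\delta\in(0,1]$. Put $\iota=\ln\big(20|\mathcal S||\mathcal A|(M+1)^2T^2/\delta\big)$, and suppose that
\[
h\ge CH(K+\ln T)\ln T,\qquad m\ge C\,hH^3\iota/\epsilon^2 .
\]
Then for every MDP and every behavior,
\[
\Pr\Big(\min_xn_x(T/2)\ge m\ \text{ and }\ \|Q_T-Q^*\|_\infty>\epsilon\Big)\le\delta .
\]
\end{theorem}

Thus, for constant $K$, it suffices that each pair be visited $\tilde O(H^4/\epsilon^2)$ times in the first half of the run, in any order. This is the number that ordinary Q-learning needs under independent synchronous sampling \citep{li2024}. Under a covering time $L$, we obtain $T=\tilde O(LH^4/\epsilon^2)$.

\subsection{Proof sketches}
The full proofs are in Appendices~\ref{app:exact}--\ref{app:finite}.

\paragraph{The exponent}
An entry $Q_t(x)$ is a weighted average of past targets. The weight of targets computed before time $st$ is about $(N_x(st)/N_x(t))^h$. If the error decays like $t^{-\kappa}$, a target from time $st$ has $s^{-\kappa}$ times the current error. The decay can be sustained precisely when the discount outweighs the average of this factor. We show that the worst history for a pair is to be visited at the highest rate until some time $zt$, and at the lowest rate afterwards. Its normalized update count is then $G_z$. For the matching lower bound we stagger such histories over the actions of a single state. At every moment some action has nearly the worst history, and the maximum in the update passes its error to all the others.

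\paragraph{The role of replay}
A pair that was once frequent and is now rare has a small learning rate and receives few updates. Without replay it can stay almost frozen while time grows by a factor of order $R/h$. Uniform replay updates it at rate $\rho n_x(t)/t$. The large count that made its learning rate small therefore also makes it replayed often. This produces the logarithmic term in \eqref{eq:G}. It also drives Theorem~\ref{thm:finite}, where we control the noise with the deterministic Bellman envelopes of Peng \citep{peng}, a comparison argument in the spirit of \citep{wainwright}.

\section{An exponential separation in environments with rare experiences}
\label{sec:rare}
The lower bound in Theorem~\ref{thm:exact} prescribes the behavior. We now let the learner choose it. Under \emph{$\xi$-greedy} behavior, the action is uniformly random with probability $\xi$. Otherwise it is the lowest-numbered maximizer of the current table. Szlak and Shamir \citep{szlak} gave an example in which replay helps over a time horizon containing only a few rare transitions. In our example every transition is seen exponentially many times, and Q-learning still fails.

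\paragraph{Class of MDPs}
Let $H\ge12$, $J=\lfloor H/6\rfloor$ and $\ell=\lceil H\rceil$, and let the actions be $1,\dots,A$. There is an initial state $o$, a corridor $d_1,\dots,d_\ell$ and a goal $u_0$. For each $j=1,\dots,J$ there is an entrance $y_j$, a side state $w_j$, a relay $u_j$ and a gate $g_j$. The table lists next states, with nonzero rewards in parentheses.
\begin{center}
\begin{tabular}{lll}
\toprule
State & Distinguished action & Every other action\\
\midrule
$o$ & $1\to o$ & $d_1$\\
$d_i$, $i<\ell$ & none & $d_{i+1}$ $(-1)$\\
$d_\ell$ & none & $y_j$ with $j$ uniform $(-1)$\\
$y_j$ & $1\to w_j$ & $g_j$\\
$w_j$ & $1\to o$ & $u_j$ $(-1)$\\
$u_j$, $j\ge1$ & $1\to g_j$ & $o$\\
$g_j$ & $2\to u_{j-1}$ $(-1)$ & $o$\\
$u_0$ & $1\to u_0$ $(+1)$ & $o$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}\label{thm:greedy}
Let $\xi\in(0,1/2]$, $h\ge1$ and $A\ge(ChH/\xi)^8$. The MDP above has the following properties.
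\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Under $\xi$-greedy behavior, with or without replay, and after any history, the next $L=A^3$ steps visit every pair with probability at least $1/2$.
\item Run $\xi$-greedy Q-learning without replay, with any learning rates satisfying $0<\alpha_i\le\min(1,h/i)$. With probability at least $0.9$, for all $t<A^{J/2}=L^{\Omega(H)}$, we have $\|Q_t-Q^*\|_\infty\ge H/2$, and the greedy policy of $Q_t$ loses at least $H/2$ at $g_J$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:separation}
Fix $\xi\in(0,1/2]$ and let $H$ be large. Use the rates \eqref{eq:rate} with $h=H\ln^3H$, and take $A=\lceil(ChH/\xi)^8\rceil$. Each of the following holds for $\xi$-greedy Q-learning with probability at least $0.9$.
\begin{itemize}[leftmargin=*]
\item Without replay, the greedy policy loses at least $H/2$ throughout the first $H^{\Omega(H)}$ steps.
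\item With $M=K=1$, at a time $T=H^{O(1)}$ the greedy policy loses at most $2$ at every state.
\end{itemize}
\end{corollary}

The idea is as follows. The value of the goal has to travel along $u_0,g_1,u_1,g_2,\dots$. Until it reaches $g_j$, the learner often passes through the relay $u_j$, whose learning rate keeps falling. When the value arrives, the learner finds the shortcut from $y_j$ to $g_j$ and almost stops visiting $u_j$. The relay thus becomes rare just when it has something to learn. While it slowly catches up, the next relay accumulates a still larger count. Each stage multiplies the elapsed time by at least $\sqrt A$. The proof is in Appendix~\ref{app:greedy}.

\section{Discussion}
Our results identify a benefit of replay that is absent from the convergence exponent under stationary sampling. A count-based learning rate is appropriate when a pair continues to be updated about as often as it was in the past. A change of policy destroys this relation, and uniform replay restores it up to a logarithm. The benefit comes from old data: a buffer holding a growing but sublinear number of the latest transitions gives no improvement in the worst-case exponent (Remark~\ref{rem:fifo}).

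The separation concerns decreasing count-based learning rates. A constant rate tuned to the target accuracy has a polynomial guarantee under a covering time even without replay \citep{beck,li2022}, although it does not converge to $Q^*$ in noisy MDPs. Theorem~\ref{thm:greedy} uses zero initialization and a fixed tie-breaking order, and it does not apply to optimistic algorithms such as that of \citep{jin}. Two questions remain. The first is the exact exponent for a fixed finite covering time, which Corollary~\ref{cor:cover} determines only to leading order. The second is which distribution over the ages of stored transitions gives the best exponent.

\appendix
\section{Appendix}

\subsection{Weights and noise}\label{app:prelim}
Under \eqref{eq:rate} we have $\alpha_1=1$. After $N\ge1$ updates, an entry is therefore the average of its targets with weights
\[
\omega_{i,N}=\alpha_i\prod_{i<j\le N}(1-\alpha_j).
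\]
Let $B_0=0$ and $B_k=\Gamma(k+h)/\Gamma(k)$, so that $B_k\sim k^h$ and $1-\alpha_j=B_{j-1}/B_j$. Then
\begin{equation}\label{eq:weights}
\sum_{i\le k}\omega_{i,N}=\frac{B_k}{B_N},\qquad \max_{i\le N}\omega_{i,N}=\max_{i\le N}\frac{\alpha_iB_i}{B_N}=O_h(1/N).
\end{equation}

We generate in advance an i.i.d.\ sequence of outcomes $(r,s')$ for each pair $x$, and let the $n$-th visit read the $n$-th outcome. We generate a replay draw by first choosing a pair $x$ with probability $n_x(t)/t$, and then choosing one of its stored outcomes uniformly. Neither convention changes the law of the algorithm.

Fix $x$ and a bounded deterministic function $\zeta(r,s')$ with mean zero at $x$. Let $\bar\zeta_n$ be its average over the first $n$ outcomes. Let $\tau_i\ge1$ be the step containing the $i$-th update of $x$, and let $\zeta_i$ be the value of $\zeta$ on the transition used in that update. Put
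\[
\nu_i=0\ \text{ for an online update},\qquad \nu_i=\bar\zeta_{n_x(\tau_i)}\ \text{ for a replay update}.
\]
Set $\zeta_i=\nu_i=0$ if the update never occurs. Given everything that happens before the outcome for this update is drawn, $\zeta_i$ has mean $\nu_i$. Hence $(\zeta_i-\nu_i)_{i\ge1}$ is a martingale difference sequence, for every behavior.

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
Fix $\kappa\in(0,h)$, and write
\[
e_t=\|Q_t-Q^*\|_\infty,\qquad \Sigma_x(t)=\sum_{i\le N_x(t)}\omega_{i,N_x(t)}\,(t/\tau_i)^\kappa .
\]
A \emph{profile} is a measurable function $f:(0,1]\to[1,R]$. Define
\[
k_s(v)=\Big(1-\beta+\beta\ln\frac sv\Big)\mathbf 1_{v\le s},\qquad
G^f(s)=\int_0^1f(v)k_s(v)\,dv .
\]
Let $\Phi^f(\kappa)$ be the expression in braces in \eqref{eq:Phi}, with $G^f$ in place of $G_z$. Since $\int k_s=s$, we have $s\le G^f(s)\le Rs$. For $f_z=1+(R-1)\mathbf 1_{(0,z]}$, direct integration gives $G^{f_z}=G_z$.

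\begin{lemma}\label{lem:fluid}
Under Assumption~\ref{ass}, the following holds almost surely. For each $x$, every sequence of times tending to infinity has a subsequence along which, for some profile $f$,
\[
\frac{n_x(st)}{\mu t}\to\int_0^sf\quad\text{uniformly in }s\in[0,1],\qquad\text{and}\qquad \Sigma_x(t)\to\Phi^f(\kappa).
\]
\end{lemma}
\begin{proof}
The conditional probabilities of replaying $x$, summed up to step $t$, equal $M\sum_{k\le t/K}n_x(kK)/(kK)$. This differs from $\rho\int_0^tn_x(v)\,dv/v$ by $O(\ln t)$. By the strong law for martingales with bounded increments, almost surely
\begin{equation}\label{eq:counts}
N_x(t)=n_x(t)+\rho\int_0^t\frac{n_x(v)}v\,dv+o(t).
\end{equation}
Up to rounding, the functions $s\mapsto n_x(st)/t$ are $1$-Lipschitz. The Arzel\`a--Ascoli theorem and Assumption~\ref{ass} give the subsequence and the profile $f$. By \eqref{eq:counts}, bounded convergence and Fubini's theorem,
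\[
\frac{N_x(st)}{(1+\rho)\mu t}\to G^f(s).
\]
By \eqref{eq:weights} and the identity $u^{-\kappa}=1+\kappa\int_u^1s^{-\kappa-1}ds$,
\[
\Sigma_x(t)=1+\kappa\int_0^1s^{-\kappa-1}\,\frac{B_{N_x(st)}}{B_{N_x(t)}}\,ds .
\]
The ratio tends to $(G^f(s)/G^f(1))^h$. It is $O(s^h)$ uniformly for large $t$, because $N_x(st)\le(1+\rho)st$ and $N_x(t)\ge\mu t/2$. As $\kappa<h$, dominated convergence applies.
\end{proof}

\begin{lemma}\label{lem:switch}
Every profile satisfies $\Phi^f(\kappa)\le\Phi(\kappa)$.
\end{lemma}
\begin{proof}
As $z$ goes from $0$ to $1$, $G_z(1)$ moves continuously from $1$ to $R$. Choose $z$ with $G_z(1)=G^f(1)$. If $z\in\{0,1\}$, then $f=f_z$ almost everywhere and we are done. Otherwise fix $s$, and note that
\begin{equation}\label{eq:ratio}
\phi(v)=\frac{k_s(v)}{k_1(v)}=\Big(1-\frac{\beta\ln(1/s)}{k_1(v)}\Big)\mathbf 1_{v\le s}
\end{equation}
is nonnegative and nonincreasing in $v$. Since $\int(f_z-f)k_1=0$,
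\[
G_z(s)-G^f(s)=\int_0^1\big(f_z(v)-f(v)\big)\,k_1(v)\,\big(\phi(v)-\phi(z)\big)\,dv .
\]
The two differences in the integrand are both nonnegative for $v<z$ and both nonpositive for $v>z$. Thus $G_z\ge G^f$ everywhere, with equality at $s=1$.
\end{proof}

\paragraph{The exponent is at least $\min\{\kappa^*,1/2\}$}
Let $0<\kappa<\min\{\kappa^*,1/2\}$. By Lemmas~\ref{lem:fluid} and~\ref{lem:switch}, almost surely
\begin{equation}\label{eq:contract}
\gamma\limsup_{t\to\infty}\max_x\Sigma_x(t)\le\gamma\Phi(\kappa)<1 .
\end{equation}
Apply Appendix~\ref{app:prelim} to $\zeta=r+\gamma V^*(s')-Q^*(x)$. By \eqref{eq:weights}, the Azuma--Hoeffding inequality and the Borel--Cantelli lemma, almost surely
\[
\sum_{i\le N}\omega_{i,N}(\zeta_i-\nu_i)=O(N^{-\kappa}),\qquad\bar\zeta_n=O(n^{-\kappa}).
\]
All counts grow linearly, so $\nu_i=O(\tau_i^{-\kappa})$. For the same reason, all learning rates used during step $\tau$ are $O(1/\tau)$. Every table read during that step is therefore within $O(1/\tau)$ of $Q_{\tau-1}$.

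The $i$-th target minus $Q^*(x)$ equals $\zeta_i+\gamma(V-V^*)(s')$. Consequently there is an almost surely finite $Z$ such that, for all $x$ and all large $t$,
\[
|Q_t(x)-Q^*(x)|\le Zt^{-\kappa}+\sum_{i\le N_x(t)}\omega_{i,N_x(t)}\big(Z\tau_i^{-\kappa}+\gamma e_{\tau_i-1}\big).
\]
With $E_t=\max_{0\le t'\le t}(t'+1)^\kappa e_{t'}$, this gives
\[
t^\kappa e_t\le Z+(Z+\gamma E_{t-1})\max_x\Sigma_x(t).
\]
By \eqref{eq:contract}, there are $q<1$ and $Z'<\infty$ such that $(t+1)^\kappa e_t\le Z'+qE_{t-1}$ for all large $t$. Hence $E_t$ is bounded, as required.

\paragraph{The exponent is at most $\kappa^*$}
Consider an MDP with one state, in which every action has reward $-1$.

\begin{lemma}\label{lem:onestate}
In this MDP, if $\gamma\max_a\Sigma_a(t)>1$ for all $t\ge t_0$, then $\inf_{t\ge1}t^\kappa e_t>0$.
\end{lemma}
\begin{proof}
Here $Q^*=-H$. The errors $Q(a)+H$ start at $H$, and an update moves one of them toward $\gamma$ times the largest. They therefore stay positive, and the largest never increases. It follows that $e_t\ge\gamma\sum_i\omega_{i,N_a(t)}e_{\tau_i}$ for every action $a$.

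Put $p_t=t^\kappa e_t>0$. For $t\ge t_0$ we obtain
\[
p_t\ge\gamma\max_a\Sigma_a(t)\cdot\min_{1\le t'\le t}p_{t'}>\min_{1\le t'\le t}p_{t'} .
\]
So the sequence attains no new minimum from $t_0$ on.
\end{proof}

We now construct the behavior. Fix $\Lambda>0$ and an integer $D\ge1$, and take actions $a=0,\dots,2D-1$. Call $a$ \emph{busy} at real time $v>0$ if
\[
(\ln v-a\Lambda/D)\bmod 2\Lambda\in[0,\Lambda).
\]
Exactly $D$ actions are busy at any time. Give busy actions the target rate $R\mu$ and the others the target rate $\mu$, where $\mu=1/(D(R+1))$. The rates sum to one.

The \emph{deficit} of an action is the integral of its target rate minus its number of visits. At step $t$, integrate the rates up to $t$ and play an action of largest deficit. Before this choice the deficits sum to one, so the chosen deficit is positive. After every step, the deficits therefore exceed $-1$ and sum to zero, and so they are less than $2D$. Thus Assumption~\ref{ass} holds, and the covering time is at most
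\begin{equation}\label{eq:covertime}
\big\lceil(2D+1)D(R+1)\big\rceil .
\end{equation}

Let $z\in(0,1)$ satisfy $\ln(1/z)+\Lambda/D\le\Lambda$. Busy periods end at the times $v$ with $\ln v\in(\Lambda/D)\mathbb Z$. So at every time $t$, some action has been idle since $z't$, for some $z'\in[ze^{-\Lambda/D},z]$, and was busy on $(z'e^{-\Lambda}t,z't)$. Let $\mathcal F$ be the set of profiles that agree almost everywhere with $f_{z'}$ on $(z'e^{-\Lambda},1]$ for some $z'$ in this range. Pass to subsequences along which the action is fixed and $z'$ converges. Lemma~\ref{lem:fluid} then gives, almost surely,
\begin{equation}\label{eq:liminf}
\liminf_{t\to\infty}\max_a\Sigma_a(t)\ge\inf_{f\in\mathcal F}\Phi^f(\kappa).
\end{equation}

Let $\kappa\in(\kappa^*,h)$, and choose $z\in(0,1)$ with $\gamma\Phi^{f_z}(\kappa)>1$. As $\Lambda\to\infty$ and $\Lambda/D\to0$, the members of $\mathcal F$ approach $f_z$ uniformly in the $L^2$ distance. The map $f\mapsto\Phi^f(\kappa)$ is continuous in this distance, since $k_s\in L^2$ and $G^f(s)/G^f(1)\le Rs$. For suitable $\Lambda$ and $D$, the right side of \eqref{eq:liminf} therefore exceeds $1/\gamma$. Lemma~\ref{lem:onestate} gives $e_t=\Omega(t^{-\kappa})$ almost surely. Now let $\kappa\downarrow\kappa^*$.

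\paragraph{The exponent is at most $1/2$}
Take one state, one action and Bernoulli$(p)$ rewards, so that $Q^*=Hp$. An exponent above $1/2$ would give some $\kappa>1/2$ with $\Pr_p(|Q_t/H-p|\le t^{-\kappa})\to1$ for every $p$. Average over $p$ uniform on $[1/4,3/4]$. Given the replay draws, $Q_t$ is a function of the reward string $\mathbf r$. The averaged probability is therefore at most
\[
4t^{-\kappa}\sum_{\mathbf r\in\{0,1\}^t}\ \max_{p\in[1/4,3/4]}\Pr\nolimits_p(\mathbf r)=O(t^{1/2-\kappa}),
\]
since each of the $t+1$ binomial probabilities is $O(t^{-1/2})$. This tends to zero, a contradiction. Theorem~\ref{thm:exact} follows. \qed

\begin{remark}\label{rem:fifo}
Suppose that replay draws only from the latest $c_t$ transitions, where $c_t\to\infty$ and $c_t=o(t)$. In the construction above, the share of the buffer held by an action is then its target rate plus $o(1)$, outside a set of times of density zero. So \eqref{eq:counts} becomes $N_a(t)=(1+\rho)n_a(t)+o(t)$, and the argument applies with $\beta=0$. The worst-case exponent is therefore at most that of Q-learning without replay.
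\end{remark}

\subsection{Proof of Corollary~\ref{cor:replay}}
Write $F_z(s)=G_z(s)/G_z(1)$. Note that $G_z'(s)=R$ for $s<z$, and $G_z'(s)=1+(R-1)\beta z/s$ for $s>z$.

(a) Fix $\kappa\in(0,h)$ and $\beta<\beta'<1$, and indicate the replay fraction by a superscript. For $z'\in(0,1)$, the function $G^{\beta'}_{z'}$ is concave and not linear, so $F^{\beta'}_{z'}(s)>s$ on $(0,1)$. Since $F_0(s)=F_1(s)=s$, the maximizer $z'$ in \eqref{eq:Phi} for $\beta'$ is interior. Choose $z\in(z',1)$ with
\[
z\big(1+\beta\ln(1/z)\big)=z'\big(1+\beta'\ln(1/z')\big).
\]
The difference $G_z^\beta-G_{z'}^{\beta'}$ vanishes on $[0,z']$ and at $1$. It is strictly increasing on $(z',z)$, and its derivative has constant sign on $(z,1)$. Hence it is positive on $(z',1)$. Thus $\Phi^\beta(\kappa)>\Phi^{\beta'}(\kappa)$, which proves the claim.

(b) For $h=1$ and $\beta=0$,
\[
\Phi(\kappa)=\max_z\frac{1+(R-1)z^{1-\kappa}}{(1-\kappa)(1+(R-1)z)} .
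\]
So $\gamma\Phi(\kappa)=1$ exactly when $(R-1)\max_z[\gamma z^{1-\kappa}-(1-\kappa)z]=1-\gamma-\kappa$. The maximum is attained at $z=\gamma^{1/\kappa}$ and equals $\kappa\gamma^{1/\kappa}$.

(c) Take $z=h/(R-1)$. For $s\ge z$ we have $F_z(s)^h\ge(h/(h+1))^h\ge1/e$. Hence $1/\gamma=\Phi(\kappa^*)\ge1+\kappa^*\ln(1/z)/e$.

(d) Let $p=1/(1/\beta+\ln R)\le1$. We claim that $sG_z'(s)/G_z(s)\ge p$. This ratio is $1$ if $s<z$ or $z=0$. For $y=s/z>1$ it equals
\[
\frac{y+(R-1)\beta}{y+(R-1)(1+\beta\ln y)} .
\]
After clearing denominators, the claim follows from $y\le y/\beta$ and
\[
(R-1)\beta\ln(y/R)\le(R-1)y/R\le y\ln R .
\]
Integrating gives $F_z(s)\le s^p$. Hence $\Phi(\kappa)\le hp/(hp-\kappa)$ for $\kappa<hp$, and $\kappa^*\ge hp(1-\gamma)$. \qed

\subsection{Proof of Corollary~\ref{cor:cover}}
For $v\in(0,1)$, let $\psi(v)=1$ if $\beta=0$, and $\psi(v)=1-v$ if $\beta>0$. Put
\[
\Psi(\theta)=1+\theta\int_0^1e^{\theta v}\psi(v)^h\,dv .
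\]
Integration by parts shows that $\theta^*$ is the root of $\gamma\Psi(\theta)=1$. Its behavior as $\gamma\to1$ follows from $\Psi'(0)$, which is $1$ for $\beta=0$ and $1/(h+1)$ for $\beta>0$. The substitution $s=R^{-v}$ gives
\begin{equation}\label{eq:sub}
\Phi^f(\theta/\ln R)=1+\theta\int_0^\infty e^{\theta v}\left(\frac{G^f(R^{-v})}{G^f(1)}\right)^hdv .
\end{equation}

\paragraph{Lower bound on the exponent}
By Theorem~\ref{thm:exact} with $R=L$, it suffices to show that $\limsup_{R\to\infty}\Phi(\theta/\ln R)\le\Psi(\theta)$ for every $\theta>0$. We have $F_z(R^{-v})\le\min(1,R^{1-v})$, so the range $v>1$ contributes $o(1)$ to \eqref{eq:sub}, uniformly in $z$. This settles the case $\beta=0$.

Let $\beta>0$ and $s=R^{-v}$ with $v\in(0,1)$. Write $G_z(s)=s+(R-1)I_z(s)$, where $I_z(s)=\int_0^zk_s$, and put $z_0=1/(R\ln^2R)$. If $z\le z_0$, then $F_z(s)\le s+RI_{z_0}(1)=o(1)$. By the monotonicity of \eqref{eq:ratio}, the ratio $I_z(s)/I_z(1)$ is nonincreasing in $z$. So for $z\ge z_0$,
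\[
F_z(s)\le s+\frac{I_{z_0}(s)}{I_{z_0}(1)}=s+\frac{1+\beta\ln(s/z_0)}{1+\beta\ln(1/z_0)}\longrightarrow1-v .
\]
Thus $\limsup_R\sup_zF_z(R^{-v})\le\psi(v)$, and the reverse Fatou lemma on $(0,1)$ gives the claim.

\paragraph{Upper bound on the exponent}
Fix $\theta>\theta^*$. Choose $D\ge3$ so large that $y_0=1-2/D$ satisfies $y_0\theta>\theta^*$. Use the behavior of Appendix~\ref{app:exact} with
\[
R=L/(6D^2),\qquad\Lambda=\ln R,\qquad z=R^{-y_0}.
\]
By \eqref{eq:covertime}, its covering time is at most $L$ when $L$ is large.

A profile $f\in\mathcal F$ has $z'=R^{-y}$ with $y_0\le y\le1-1/D$. It satisfies $f\le f_{z'}$, with equality above $z'/R$. Therefore
\[
0\le G_{z'}(s)-G^f(s)\le R\int_0^{z'/R}k_1=z'\big(1+\beta\ln(R/z')\big)=o(1).
\]
Also $(R-1)z'\to\infty$. For $0<v<y_0$, and uniformly over $\mathcal F$, we get
\[
\frac{G^f(R^{-v})}{G^f(1)}\ge\frac{(R-1)z'\big(1+\beta(y-v)\ln R\big)}{1+(R-1)z'(1+\beta y\ln R)}-o(1)\ge\psi(v/y_0)-o(1).
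\]
By \eqref{eq:sub} and Fatou's lemma,
\[
\liminf_{L\to\infty}\ \inf_{f\in\mathcal F}\Phi^f(\theta/\ln R)\ge\Psi(y_0\theta)>1/\gamma .
\]
For large $L$, \eqref{eq:liminf} and Lemma~\ref{lem:onestate} now bound the exponent by $\theta/\ln R=(\theta+o(1))/\ln L$. Let $\theta\downarrow\theta^*$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
We may assume $T\ge2m$, since otherwise the event in the theorem is empty. Put $\eta=h/m$ and $\lambda=\epsilon/(14H^{3/2})$. By the choice of $C$, $\eta\iota$ is at most a small absolute constant times $\lambda^2$. For $i>m$ we have $h/(2i)\le\alpha_i\le\eta$.

We use two standard inequalities. First, a martingale with increments bounded by $c$ and total conditional variance at most $v$ exceeds $\sqrt{2v\iota}+\frac23c\iota$ with probability at most $e^{-\iota}$ \citep{freedman}. Second, let $X$ be a sum of adapted $[0,1]$-valued variables, and let $Y$ be the sum of their conditional means. Then $\mathbb E\,e^{X-(e-1)Y}\le1$ and $\mathbb E\,e^{(1-1/e)Y-X}\le1$. So each inequality in
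\begin{equation}\label{eq:chernoff}
Y/2-\iota\le X\le(e-1)Y+\iota
\end{equation}
fails with probability at most $e^{-\iota}$. We apply these bounds fewer than $20|\mathcal S||\mathcal A|(M+1)^2T^2$ times. We work on the event that all applications succeed and $\min_xn_x(T/2)\ge m$.

\paragraph{Step 1: two deterministic envelopes}
This step follows \citep{peng}. Let $P_x$ denote expectation over the next state at $x=(s,a)$, and let $\sigma(x)^2$ be the variance of $V^*(s')$. The function $W=H-V^*$ takes values in $[0,2H]$. The Bellman inequality gives $P_xW\ge W(s)-2$, and hence $(P_xW)^2\ge W(s)^2-8H$. Therefore
\[
\sigma(x)^2\le\gamma P_xW^2-W(s)^2+12H .
\]
Along any policy this telescopes to $\mathbb E\sum_k\gamma^k\sigma(x_k)^2\le12H^2$. By the Cauchy--Schwarz inequality, $\mathbb E\sum_k\gamma^k\sigma(x_k)\le\sqrt{12}\,H^{3/2}$.

Put $\bar\sigma=\sigma+3$ and $b=\lambda\bar\sigma$. Let $U^\pm$ be the optimal Q-functions when $\pm b$ is added to the rewards. The value of every policy changes by at most $7\lambda H^{3/2}$, so
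\begin{equation}\label{eq:envelope}
\|U^\pm-Q^*\|_\infty\le\epsilon/2 .
\end{equation}

\paragraph{Step 2: the noise}
Fix $x$ and a sign, and let
\[
\zeta=r+\gamma\max_{a'}U^\pm(s',a')-\big(U^\pm(x)\mp b(x)\big).
\]
This has mean zero, variance at most $\bar\sigma(x)^2$, and absolute value at most $4H$. For all $m\le n\le T$, the first inequality above gives
\[
|\bar\zeta_n|\le\bar\sigma(x)\sqrt{2\iota/m}+3H\iota/m\le b(x)/2 .
\]
By \eqref{eq:chernoff}, the average of $\zeta^2$ over the first $n$ outcomes is at most $(e-1)\bar\sigma(x)^2+16H^2\iota/m\le2\bar\sigma(x)^2$.

Replace $\zeta_i-\nu_i$ by zero whenever its conditional variance exceeds $2\bar\sigma(x)^2$. The result is still a martingale difference sequence, and on our event nothing is replaced after step $T/2$. For fixed $m\le k<N\le(M+1)T$, the weights $\omega_{i,N}$ with $i>k$ are deterministic, are at most $\eta$, and sum to at most one. The corresponding weighted sum of the differences is therefore bounded in absolute value by
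\[
2\bar\sigma(x)\sqrt{\eta\iota}+6H\eta\iota\le b(x)/2 .
\]
This holds for all such $k$ and $N$ simultaneously. Taking $k=N_x(T/2)$ and adding the terms $\nu_i$, we obtain
\begin{equation}\label{eq:noise}
\Big|\sum_{N_x(T/2)<i\le N}\omega_{i,N}\,\zeta_i\Big|\le b(x)\qquad\text{for all }N\le N_x(T).
\end{equation}

\paragraph{Step 3: every pair keeps learning}
Let $J'=\lceil2H\ln T\rceil$. Starting at $T/2$, mark $J'$ consecutive windows of $\lfloor T/(2J')\rfloor$ steps each. Since $T\ge2m\ge2h\ge2J'K$, each window contains at least $T/(8J'K)$ replay batches.

Consider a window that starts after step $t$, and put $n=n_x(t)\ge m$. Each replay draw in the window selects $x$ with probability at least $n/T$. We have $\rho m\ge m/K\ge32J'\iota$, so by \eqref{eq:chernoff} the number $X$ of updates of $x$ in the window satisfies
\[
X\ge\frac{\rho n}{16J'}-\iota\ge\frac{\rho n}{32J'} .
\]
Before the window, the conditional probabilities of replaying $x$ sum to at most $\sum_{k\le T}Mn/(kK)\le\rho n(1+\ln T)$. Again by \eqref{eq:chernoff},
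\[
N_x(t)\le n+2\rho n(1+\ln T)+\iota\le4\rho n(K+\ln T).
\]
The count $n$ cancels in the ratio of these bounds. The learning rates used for $x$ in the window thus sum to at least
\[
\frac h2\cdot\frac X{N_x(t)+X}\ge\frac h{2+256J'(K+\ln T)}\ge1 .
\]
In particular, the product of the factors $1-\alpha_i$ over these updates is at most $1/2$.

\paragraph{Step 4: comparison}
Take the sign $+$. After step $T/2$, let $Z(x)$ be the current value of the sum in \eqref{eq:noise}, and put $\Delta=Q-U^++b-Z$. By \eqref{eq:noise}, $Q-U^+\le\Delta$. The target of the $i$-th update of $x$ is at most $U^+(x)-b(x)+\zeta_i+\gamma\max(Q-U^+)$. The same update changes $Z(x)$ to $(1-\alpha_i)Z(x)+\alpha_i\zeta_i$. Hence
\[
\Delta_{\rm new}(x)\le(1-\alpha_i)\Delta(x)+\alpha_i\gamma\max_{x'}\Delta(x').
\]
A bound $\max\Delta\le d$ with $d\ge0$ is therefore preserved by every update. By Step 3, it improves to $\gamma d+\frac12(1-\gamma)d=(1-\frac1{2H})d$ over each window. At step $T/2$ we have $\max\Delta\le3H$, so
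\[
\max(Q_T-U^+)\le3He^{-J'/(2H)}\le3H/T\le\epsilon/2 .
\]
The same argument with the sign $-$ and $\Delta=U^--Q+b+Z$ gives $\max(U^--Q_T)\le\epsilon/2$. Together with \eqref{eq:envelope}, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:greedy} and Corollary~\ref{cor:separation}}\label{app:greedy}
An \emph{episode} runs from one arrival at an entrance to the next. In an episode, each state other than $o$ and $u_0$ is visited at most once.

\paragraph{Covering}
Every action has probability at least $\xi/A$ at every step. In particular, $o$ and $u_0$ are left with probability at least $\xi/2$ per step. After any history, the expected time until the next episode starts is thus $O(H/\xi)$.

Each episode visits any given pair with conditional probability at least $\frac1J\cdot\frac\xi2\cdot(\frac\xi A)^2$. For pairs at $u_j$ with $j\ge1$, use the route $y_j,w_j,u_j$. For pairs at $u_0$, use $y_1,g_1,u_0$. The other states are entrances, follow an entrance directly, or occur in every episode. So after any history, the expected time to visit a given pair is at most some $\tau=O(H^2A^2/\xi^4)$.

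By Markov's inequality, each block of $\lceil2\tau\rceil$ steps visits the pair with conditional probability at least $1/2$. By a union bound, $\lceil2\tau\rceil\lceil\log_2(2|\mathcal S|A)\rceil$ steps visit all pairs with probability at least $1/2$. This number is at most $A^3$ by the assumption on $A$, which proves (a).

\paragraph{Properties of the table}
From now on there is no replay. The following facts hold on every trajectory.

\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item \emph{$V(o)=0$, action $1$ is greedy at $o$, and every pair leading to $o$ has value $0$.}

Indeed, $V\le H$, and backward induction along the corridor gives $V(d_i)\le i-1$ at all times. So $Q(o,a)\le0$ for $a\ne1$, and $Q(o,1)$ stays zero.

\item \emph{All $V(u_j)$ and $V(g_j)$ are nonnegative and nondecreasing in time.}

For $u_0$ this holds because $1+\gamma v\ge v$ for $v\le H$. At each of the other states, $V$ is the positive part of a single entry, by (P1). If an entry starts at zero and its targets are nondecreasing, then whenever it is positive it is at most its latest target. So its positive part is nondecreasing. Now use induction along $u_0,g_1,u_1,\dots$.

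\item \emph{While $V(g_j)=0$, all entries at $u_j$ and $y_j$ are zero, so action $1$ is greedy at both.}

In this period all targets at $u_j$ are zero. Then $V(w_j)=0$, and all targets at $y_j$ are zero.

\item \emph{For $1\le j<J$, while $V(u_j)\le1$, we have $Q(y_j,1)=0$ and $V(g_{j+1})=0$, and action $1$ is greedy at $g_{j+1}$.}

In this period all pairs leading to $u_j$ have had only negative targets, so $V(w_j)=V(g_{j+1})=0$.

\item \emph{If an action $a\ne1$ is taken at $y_j$ when $V(g_j)>0$, then $Q(y_j,a)>0$ from then on.}

This follows from (P2) and $\alpha_i>0$.
\end{enumerate}

\paragraph{Three likely events}
For each episode, draw in advance its entrance and an \emph{instruction} for each of the states $y_j,w_j,u_j,g_j$ with $j\ge1$. An instruction is ``greedy'' with probability $1-\xi$, and names each particular action with probability $\xi/A$. All these draws are independent. For $1\le j<J$, call an episode
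\begin{itemize}[leftmargin=*]
\item \emph{$j$-feeding} if it enters at $y_j$, the instructions at $y_j$ and $u_j$ are ``greedy'', and the instruction at $w_j$ names an action other than $1$;
\item \emph{$j$-diverting} if it enters at $y_j$ and the instruction there names an action other than $1$;
\item \emph{$j$-leaking} if the instruction at $y_j$ names action $1$, or the instruction at $g_{j+1}$ names action $2$.
\end{itemize}
An episode is $0$-leaking if the instruction at $g_1$ names action $2$. The probabilities of the three types are at least $\xi/(8J)$, at least $\xi/(2J)$, and at most $1/A$, respectively.

Let $\sigma_j$ be the number of the episode in which $V(g_j)$ first becomes positive, or $\infty$ if there is none. Put $k_0=\lceil80J^2/\xi\rceil$. Each of the following events fails with probability at most $1/40$.
\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item For all $1\le j<J$ and $k\ge\sqrt A$, at least $\xi k/(32J)$ of the first $k-1$ episodes are $j$-feeding.
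\item For all $0\le j<J$ and $k\ge1$, at most $40Jk/A$ of the first $k$ episodes are $j$-leaking.
\item For all $1\le j<J$ with $\sigma_j<\infty$, one of the episodes $\sigma_j+1,\dots,\sigma_j+k_0$ is $j$-diverting.
\end{enumerate}
For (E1), the Chernoff bound gives a failure probability of at most $J\sum_{k\ge\sqrt A}e^{-\xi k/(128J)}\le1/40$. For (E2), use the maximal inequality $\Pr(\sup_k\bar X_k>c)\le\mathbb EX_1/c$ for the running averages of i.i.d.\ nonnegative variables. For (E3), note that $\sigma_j$ is a stopping time, so the waiting time has mean at most $2J/\xi$, and apply Markov's inequality. We work on the intersection of the three events, which has probability greater than $0.9$.

\paragraph{Each stage multiplies the time}
The first use of action $2$ at $g_1$ must occur in a $0$-leaking episode. By (E2), $\sigma_1\ge A/(40J)\ge\sqrt A$. We claim that, for $1\le j<J$,
\begin{equation}\label{eq:stage}
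\sigma_j\ge\sqrt A\quad\Longrightarrow\quad\sigma_{j+1}\ge\sqrt A\,\sigma_j .
\end{equation}
If $\sigma_j=\infty$, this follows from (P3) and (P4). Otherwise, by (P4), it suffices to rule out that $V(u_j)$ first exceeds $1$ in an episode $k\le\sqrt A\,\sigma_j$. Suppose that it does.

By (P3), $Q(u_j,1)=0$ before episode $\sigma_j$, and every earlier $j$-feeding episode updates this entry. By (E1), all its updates from episode $\sigma_j$ on have learning rate at most $32Jh/(\xi\sigma_j)$.

We count these updates up to episode $k$. At most $k_0+1$ of them occur by episode $\sigma_j+k_0$. After that, by (E3), (P4) and (P5), action $1$ is not greedy at $y_j$ and action $2$ is not greedy at $g_{j+1}$, until $V(u_j)$ exceeds $1$. Every route to $u_j$ uses one of these two actions. So each further update, including the one in episode $k$, occurs in a $j$-leaking episode. By (E2) and $\sigma_j\ge\sqrt A$, the total number is at most
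\[
k_0+1+\frac{40Jk}A\le(k_0+1+40J)\frac{\sigma_j}{\sqrt A}.
\]
Each update raises the entry by at most $H$ times its learning rate. At the end of episode $k$, therefore,
\[
V(u_j)\le\frac{32JhH(k_0+1+40J)}{\xi\sqrt A}=O\Big(\frac{hH^4}{\xi^2\sqrt A}\Big)<1 .
\]
This contradiction proves \eqref{eq:stage}, and hence $\sigma_J\ge A^{J/2}$.

Every episode takes at least one step, so $V_t(g_J)=0$ for all $t<A^{J/2}$. By (P1), the greedy policy then moves from $g_J$ to $o$ and stays there, which has value $0$. On the other hand, $V^*(u_0)=H$, $V^*(g_j)\ge V^*(u_{j-1})-2$ and $V^*(u_j)\ge V^*(g_j)-1$. Thus $V^*(g_J)\ge H-3J\ge H/2$, which proves (b). \qed

\paragraph{Proof of Corollary~\ref{cor:separation}}
The first statement is Theorem~\ref{thm:greedy}(b). For the second, take $m=\lceil H^7\rceil$ and $T=16mA^3=H^{O(1)}$. The first half of the run consists of $8m$ blocks of $A^3$ steps. By Theorem~\ref{thm:greedy}(a) and the Chernoff bound, at least $m$ of them visit every pair, with probability at least $0.95$. Since $\ln T=O(\ln H)$, the hypotheses of Theorem~\ref{thm:finite} hold for large $H$ with $\epsilon=1/H$ and $\delta=0.05$. So $\|Q_T-Q^*\|_\infty\le1/H$ with probability at least $0.9$. The greedy policy then loses at most $2H\|Q_T-Q^*\|_\infty\le2$. \qed

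\end{document}
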